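# Echo States in Random Recurrent Networks with High-Dimensional Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network has the echo state property if it forgets its initial state under every input sequence. For a large random reservoir with spectral radius $g$, the classical criterion guarantees this only when $g<1/2$, while practice and mean-field theory suggest that $g<1$ is enough. We show that the answer depends on the ratio between the input dimension $k$ and the number of neurons $n$. For tanh networks with Gaussian weights, the critical spectral radius is $1-\Theta(\sqrt{k/n})$.

More precisely, if $k\ge C(1-g)^2n$, then with high probability some small constant input gives the network two different equilibria. If $k\le c(1-g)^2n$, then all initial states are forgotten exponentially fast, uniformly over bounded inputs. In particular, the spectral radius rule is false whenever the input dimension is proportional to the width. The proofs combine Gaussian conditioning with a comparison inequality of Gordon type.

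## 1 Introduction

In reservoir computing, a recurrent network with fixed random weights is driven by a time series, and only a linear readout is trained. This makes sense only if the state of the network is determined by the past inputs. Jaeger [12] called this requirement the *echo state property*.

We consider the standard model
$$x_{t+1}=\tanh(Wx_t+Bu_t),\qquad x_t\in[-1,1]^n,\quad u_t\in\mathbb R^k,\quad |u_t|\le r.\tag{1}$$
The weights are independent, with $W_{ij}\sim\mathsf N(0,g^2/n)$ and $B_{ij}\sim\mathsf N(0,1)$. The network has the echo state property if each left-infinite input sequence is compatible with exactly one state sequence. The weights are drawn once, and the property must then hold for all inputs. We fix $g$ and $r$, let $k=k(n)\le n$, and send $n\to\infty$.

Jaeger proved that the property holds if $\|W\|_{\rm op}<1$, and fails if the spectral radius of $W$ exceeds one. For Gaussian weights these two quantities converge to $2g$ and $g$, which leaves the range $1/2<g<1$ undecided. Practitioners routinely work in this range, following the rule that a spectral radius below one is enough [13].

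Several works have addressed this gap. Buehner and Young [5] sharpened the norm condition by changing the metric, and Manjunath and Jaeger [14] gave conditions that depend on the input. Yildiz, Jaeger and Kiebel [20] constructed particular matrices that violate the spectral radius rule, which leaves open whether random ones obey it. Mean-field analyses [15, 19, 8] predict stability for all $g<1$.

Closest to our question are two papers. Zhang, Miller and Wang [21] proved that, for $g<1$, a *fixed* pair of states is contracted with high probability. Wainrib and Galtier [19] pointed out that this does not imply the echo state property, which concerns all states at once. They singled out the gap between $g<1/2$ and $g<1$, and gave mean-field evidence that the latter condition works for all inputs.

We determine the threshold, up to constant factors in its distance from one. The contributions are as follows.

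**Failure of the spectral radius rule.** If $k\ge C(1-g)^2n$, the echo state property fails with high probability although $g<1$. This covers $k=n$, for $g$ above a numerical constant smaller than one.

**A matching guarantee.** If $k\le c(1-g)^2n$, the property holds with high probability, uniformly over states and inputs. There is no logarithmic gap between the two conditions.

**Inputs adapted to the weights.** Mean-field theory treats the input as independent of $W$, while the echo state property also covers inputs chosen after seeing $W$. We derive the mean-field equation for a class of such inputs, and show that it can have several solutions.

Section 2 states the negative result, which is proved in Section 3. Section 4 states the positive result, which is proved in Section 5. Three supporting lemmas are proved in the appendix.

### 1.1 Notations

We write $\phi=\tanh$, $\varepsilon=1-g$, $W=gG$ and $\gamma\sim\mathsf N(0,1)$. The Euclidean and Frobenius norms are denoted by $|\cdot|$. For vectors and matrices of any shape we also use
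$$\|A\|=|A|/\sqrt n,\qquad \langle a,b\rangle=a^\top b/n,\qquad \tau(A)=\operatorname{tr}(A)/n.$$
The orthogonal projector onto $\mathcal S$ is $P_{\mathcal S}$, and $P_{\mathcal S}^\perp=I-P_{\mathcal S}$. Functions and products of vectors act entrywise. "With high probability" (w.h.p.) means with probability tending to one. An $o(1)$ term tends to zero in probability, uniformly over the bounded quantities under discussion.

We use three standard facts.

- **(F1)** Let $\Gamma\in\mathbb R^{p\times p'}$ have i.i.d. $\mathsf N(0,1)$ entries, and let $M$ be fixed. With probability at least $1-3e^{-t^2/2}$, the singular values of $\Gamma$ lie between $|\sqrt p-\sqrt{p'}|-t$ and $\sqrt p+\sqrt{p'}+t$, and $\|M\Gamma\|_{\rm op}\le|M|+\|M\|_{\rm op}(\sqrt{p'}+t)$.
- **(F2)** Let $p=n$ and fix $p'$. For continuous $\psi$ of polynomial growth, the average of the entries of $\psi(\Gamma a_1,\Gamma a_2,\Gamma a_3)$ converges to its expectation, uniformly over bounded $a_1,a_2,a_3$.
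- **(F3)** For fixed $j$, w.h.p. $\|G^j\|_{\rm op}\le j+2$ [2]. Hence for fixed $\lambda>1$, w.h.p. the Neumann series of $(\lambda I-G)^{-1}$ converges at a rate independent of $n$.

## 2 Inputs that destroy the echo state property

An *equilibrium* for the constant input $u$ is a solution of $x=\phi(Wx+Bu)$. Two equilibria for the same input rule out the echo state property.

**Theorem 2.1.** *There is a numerical constant $C$ such that the following holds for every $g\in(0,1)$. If $C(1-g)^2n\le k\le n$, then w.h.p. there is an input $u$ with $|u|\le16\sqrt{1-g}\le1$ that has at least two equilibria.*

**Remark 2.1.** The direction of $Bu$ is computed with a number of products by $W$ and $W^\top$ that does not depend on $n$.

**Remark 2.2.** The leaky and continuous-time versions of (1) have the same equilibria, so the theorem applies to them. It also shows that the deep equilibrium layer [1] defined by $x=\phi(Wx+Bu)$ is ill posed in this regime.

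### 2.1 Proof technique

We first describe the argument informally. Write the equilibrium equation as $z=W\phi(z)+\alpha b$, where $b$ is a direction in the range of $B$ and $\alpha\ge0$ is an amplitude. Let $q=\|z\|^2$. If $b$ is independent of $W$, mean-field theory gives
$$q-g^2\,\mathbb E\phi(\sqrt q\gamma)^2=\alpha^2\|b\|^2 .$$
For $g<1$ the left side is increasing in $q$, so there is one solution.

For the directions $b$ that we compute from $W$, the right side becomes
$$\alpha^2(\lambda^2-1)\,\|(\lambda I-G)^{-1}b\|^2,\qquad \lambda=\frac1{g\,\mathbb E\phi'(\sqrt q\gamma)}.$$
A larger $q$ saturates the neurons and increases $\lambda$. This usually weakens the linear response $(\lambda I-G)^{-1}b$. Since $G$ is far from normal, there are directions for which it strengthens the response instead, and then several values of $q$ are consistent with one amplitude. In control theory this mechanism is called jump resonance [9].

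When $\lambda-1$ is of order $\varepsilon$, the response is dominated by about $\varepsilon^2n$ singular vectors of $\lambda I-G$. An input space of larger dimension can control all of them, which explains the threshold.

## 3 Proof of Theorem 2.1

We need two tools. The first is Gaussian conditioning [4, 3], which Montanari and Wu [16] applied to inputs chosen adversarially from the weights of a random network. The following form results from conditioning on one product at a time.

**Lemma 3.1.** *Suppose that a procedure computes a fixed number of products $Gp$ and $G^\top\ell$. Each vector is chosen from the earlier answers and from randomness independent of $G$. Let $\mathcal X$ and $\mathcal L$ be the spans of the vectors $p$ and $\ell$. Then*
$$G=G_0+P_{\mathcal L}^\perp\tilde GP_{\mathcal X}^\perp,\qquad G_0=GP_{\mathcal X}+P_{\mathcal L}GP_{\mathcal X}^\perp .$$
*Here $G_0$ is determined by the transcript, and $\tilde G$ is distributed as $G$ and independent of the transcript.*

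The second tool controls all solutions of a random equation at once.

**Lemma 3.2.** *Fix $m\in\mathbb N$ and $L,\eta>0$, and let $n\le N\le2n$. Let $\bar G\in\mathbb R^{n\times N}$ have i.i.d. $\mathsf N(0,1/n)$ entries, and let $\Xi\in\mathbb R^{n\times m}$, $H\in\mathbb R^{N\times m}$ be independent with i.i.d. $\mathsf N(0,1)$ entries. Let $\mathcal K$ be a set of pairs $(X,Z)\in\mathbb R^{N\times m}\times\mathbb R^{n\times m}$ with $\|X\|,\|Z\|\le L$, independent of these matrices. Suppose that w.h.p. no pair in $\mathcal K$ satisfies*
$$\big\|Z-\Xi\,(X^\top X/n)^{1/2}\big\|\le |H^\top X|/n+\eta.\tag{2}$$
*Then w.h.p. no pair in $\mathcal K$ satisfies $\bar GX=Z$.*

This section uses only $m=1$, which is Gordon's inequality [11]. Matrix extensions of that inequality have appeared recently [22, 23], and we prove the form we need in Appendix A.1. The idea of applying a Gaussian comparison after conditioning on an algorithm appears in [6].

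### Construction of the input direction

Let $q_1=\varepsilon$ and $q_2=3\varepsilon$. For $j=1,2$ define
$$d_j=\mathbb E\phi'(\sqrt{q_j}\gamma),\qquad\lambda_j=1/(gd_j),\qquad R_j=(\lambda_jI-G)^{-1}.$$
Since $\phi'=1-\phi^2$ and $\mathbb E\phi(\sqrt q\gamma)^2=q-2q^2+O(q^3)$, we have
$$\lambda_j=1+2j\varepsilon+O(\varepsilon^2),\qquad \frac{q_j-g^2\,\mathbb E\phi(\sqrt{q_j}\gamma)^2}{\lambda_j^2-1}=q_j+O(\varepsilon^2).\tag{3}$$
Let $\mathcal V$ be the range of $B$.

**Lemma 3.3.** *There are numerical constants $C_0,\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $k\ge C_0\varepsilon^2n$, then w.h.p. some $Y\in\mathbb R^{n\times n}$ with columns in $\mathcal V$ satisfies*
$$\|R_2Y\|^2-4\|R_1Y\|^2\ge1,\qquad \|Y\|_{\rm op}\le C_\varepsilon ,$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

The proof is in Appendix A.2. Because $k\le n$, a large constant $C$ in the theorem forces $\varepsilon$ to be as small as we wish. By setting some input coordinates to zero, we may assume $k=\lceil C_0\varepsilon^2n\rceil\le n/5$. Then w.h.p. $|u|\le2\|Bu\|$ for all $u$.

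Let $Q=P_{\mathcal V}(R_2^\top R_2-4R_1^\top R_1)P_{\mathcal V}$. Its operator norm is bounded by (F3), and its positive part has normalized trace at least $C_\varepsilon^{-2}$ by Lemma 3.3. So for some $a=a(\varepsilon)>0$, w.h.p. $Q$ has at least $an$ eigenvalues above $4a$.

Replace each $R_j$ by a truncated Neumann series of fixed length, to obtain $\hat Q$ with $\|\hat Q-Q\|_{\rm op}\le a$. Fix a constant $K$ with $\|\hat Q\|_{\rm op}\le K$ w.h.p. Draw $\zeta\sim\mathsf N(0,I_n)$ independently, and set
$$b\propto(\hat Q+KI)^JP_{\mathcal V}\zeta,\qquad\|b\|=1 .$$

The eigenvectors of $\hat Q$ with eigenvalue above $3a$ lie in $\mathcal V$, and w.h.p. they carry at least $a/2$ of $\|\zeta\|^2$. Hence the part of $\|b\|^2$ on eigenvalues below $2a$ is at most $(4/a)\big(\frac{K+2a}{K+3a}\big)^{2J}$. For a large constant $J$ this gives $\langle b,\hat Qb\rangle\ge a$. Thus, w.h.p.,
$$b\in\mathcal V,\qquad\|R_2b\|^2\ge4\|R_1b\|^2.\tag{4}$$

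### The mean-field equation

Apply Lemma 3.1 to the computation of $b$, and put $W_0=gG_0$. Let $\mathcal U$ be spanned by $b$, $\mathcal X$, $\mathcal L$, $G\mathcal X$ and $G^\top\mathcal L$. Its dimension is bounded, and $W_0=P_{\mathcal U}W_0P_{\mathcal U}$.

For orthogonal $O$, the map $(G,B,\zeta)\mapsto(OGO^\top,OB,O\zeta)$ preserves the joint law and sends $\mathcal U$ to $O\mathcal U$. So, given its dimension, $\mathcal U$ is distributed as the range of a Gaussian matrix, and (F2) applies to its elements.

**Lemma 3.4.** *Let $\varphi$ be either $\tanh$ or multiplication by a fixed number in $[0,1]$, and fix $L$. Consider all solutions of $z=W\varphi(z)+w$ with $w\in\mathcal U$ and $\|z\|,\|w\|\le L$. Write $q=\|z\|^2$, $d=\mathbb E\varphi'(\sqrt q\gamma)$ and $z_0=P_{\mathcal U}z$. Uniformly over these solutions,*
$$\|(I-dW_0)z_0-w\|=o(1),\tag{5}$$
$$q-g^2\,\mathbb E\varphi(\sqrt q\gamma)^2=\|z_0\|^2-g^2d^2\|P_{\mathcal X}z_0\|^2+o(1).\tag{6}$$

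*Proof.* Fix $\eta'>0$ and work on the event $\|W_0\|_{\rm op}\le6$. Let $\mathcal K$ consist of the pairs
$$X=gP_{\mathcal X}^\perp\varphi(z),\qquad Z=z-W_0\varphi(z)-w+\ell,$$
subject to three conditions:

- $w\in\mathcal U$, $\ell\in\mathcal L$, $\|z\|,\|w\|\le L$ and $\|\ell\|\le3L$;
- $z-W_0\varphi(z)-w$ is orthogonal to $\mathcal L$;
- the error in (5) or (6) exceeds $\eta'$.

This set is independent of $\tilde G$. When $\|\tilde G\|_{\rm op}\le3$, a solution with error above $\eta'$ gives a pair in $\mathcal K$ with $\tilde GX=Z$, by taking $\ell=P_{\mathcal L}\tilde GX$. It therefore suffices to exclude (2).

Write $\xi,h$ for the vectors $\Xi,H$, and suppose that a pair in $\mathcal K$ satisfies (2). Let $\bar z=W_0\varphi(z)+w+\|X\|\xi$. The projections of $\xi$ and $h$ on $\mathcal U$ are $o(1)$. Applying $P_{\mathcal L}^\perp$ inside the left side of (2) gives
$$\|z-\bar z\|\le g\,|\langle h,\varphi(z)\rangle|+\eta+o(1).$$
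The vector $\bar z$ lies in a bounded subset of $\mathcal U+\mathbb R\xi$, so (F2) gives $\langle h,\varphi(\bar z)\rangle=o(1)$. Since $\varphi$ is 1-Lipschitz, the right side is at most $g\|z-\bar z\|+\eta+o(1)$. Hence $\|z-\bar z\|\le\eta/\varepsilon+o(1)$.

The following identities now hold up to errors $O_{\varepsilon,L}(\eta)+o(1)$. By (F2) and Stein's lemma,
$$P_{\mathcal U}\varphi(z)=dz_0,\qquad\|\varphi(z)\|^2=\mathbb E\varphi(\sqrt q\gamma)^2.$$
By the definitions of $\bar z$ and $X$,
$$z_0=dW_0z_0+w,\qquad q=\|z_0\|^2+\|X\|^2,\qquad\|X\|^2=g^2\|\varphi(z)\|^2-g^2d^2\|P_{\mathcal X}z_0\|^2.$$
For small $\eta$ this contradicts the third condition. ∎

Apply the lemma first with $\varphi(z)=d_jz$, whose solution is $y(w)=\lambda_jR_jw$. By (5), $(I-d_jW_0)\lambda_jP_{\mathcal U}R_j$ is within $o(1)$ of the identity on $\mathcal U$. Thus $I-d_jW_0$ has a bounded inverse on $\mathcal U$.

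Now let $z=W\phi(z)+\alpha b$ with $\|z\|^2=q_j$. Equation (5) shows that $P_{\mathcal U}z=P_{\mathcal U}y(\alpha b)+o(1)$. So the right sides of (6) agree for the nonlinear and the linear system, and
$$q_j-g^2\,\mathbb E\phi(\sqrt{q_j}\gamma)^2=\alpha^2(\lambda_j^2-1)\|R_jb\|^2+o(1).\tag{7}$$

### Back to the proof of the theorem

By Brouwer's theorem, $z=W\phi(z)+\alpha b$ has a solution for every $\alpha$. Suppose that the solution $z(\alpha)$ is unique for all $\alpha\in[0,8\sqrt\varepsilon]$. It is then continuous in $\alpha$, because its graph is compact, and $z(0)=0$.

When $\|W\|_{\rm op}\le3$ we have $\alpha\le4\|z(\alpha)\|$, so $\|z(8\sqrt\varepsilon)\|^2\ge4\varepsilon$. Hence there are $\alpha_1<\alpha_2$ with $\|z(\alpha_j)\|^2=q_j$. By (3), (4) and (7),
$$3\varepsilon+O(\varepsilon^2)+o(1)=\alpha_2^2\|R_2b\|^2\ge4\alpha_1^2\|R_1b\|^2=4\varepsilon+O(\varepsilon^2)+o(1).$$
This is impossible for small $\varepsilon$. So w.h.p. some $\alpha\le8\sqrt\varepsilon$ has two solutions. Their images under $\phi$ are distinct equilibria for the input with $Bu=\alpha b$, and $|u|\le16\sqrt\varepsilon$. ∎

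## 4 A matching sufficient condition

Below the threshold of Theorem 2.1, even time-varying inputs cannot prevent forgetting.

**Theorem 4.1.** *For every $r>0$ there is $c_*=c_*(r)>0$ such that the following holds for every $g\in(0,1)$. If $k\le c_*(1-g)^2n$, there is $T_1=T_1(g,r)$ such that w.h.p.*
$$|x_{T_1}-x'_{T_1}|\le\tfrac12|x_0-x_0'|$$
*for all pairs of trajectories of (1) driven by a common input sequence. In particular, w.h.p. the network has the echo state property.*

**Remark 4.1.** Let $r\ge1$ and $k/n\to\kappa\in(0,1]$. The two theorems say that the echo state property holds for $g<1-\sqrt{\kappa/c_*}$ and fails for $1-\sqrt{\kappa/C}<g<1$. The spectral radius rule is therefore valid for all $g<1$ exactly when $k=o(n)$.

**Remark 4.2.** We do not determine the constant in front of $\sqrt\kappa$. The proofs also use Gaussian weights, and keep $g$ fixed as $n\to\infty$.

## 5 Proof of Theorem 4.1

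For $g<1/3$ we have $\|W\|_{\rm op}\le3/4$ w.h.p., so assume $g\ge1/3$. Put $\kappa=c_*\varepsilon^2$ with $c_*\le1$. In this section and Appendix A.3, the constants $c,C$ depend only on $r$.

### Reduction to record times

Along a trajectory, let $z_t=Wx_t+Bu_t$, and consider the tangent vectors
$$v_{t+1}=\phi'(z_t)\,(Wv_t),\qquad\|v_0\|=1.$$
The state space is convex, so it suffices to show that $\|v_{T_1}\|\le1/2$ always holds. For a small constant $\alpha=\alpha(r)>0$, define
$$q_t=g^2\|x_t\|^2+|u_t|^2,\qquad\mu_t=\varepsilon+q_t,\qquad\Theta_t=\exp\Big(\alpha\sum_{s<t}\mu_s\Big),\qquad M_t=\frac{\Theta_t\|v_t\|^2}{\mu_t}.$$
Note that $\varepsilon\le\mu_t\le2+r^2$. Call $T$ a *record* if $M_T\ge M_t$ for all $t\le T$.

**Claim.** *There is $T_0=T_0(g,r)$ such that, for each fixed $T\ge T_0$, w.h.p. $T$ is not a record for any choice of $x_0$, $v_0$ and inputs.*

The claim implies the theorem. Indeed, for any fixed $T_1$ it gives, w.h.p., $M_{T_1}\le\max_{t<T_0}M_t$. When $\|W\|_{\rm op}\le3$ the right side is at most a constant $C(g,r)$. Hence $\|v_{T_1}\|^2\le(2+r^2)C(g,r)e^{-\alpha\varepsilon T_1}$, which is below $1/4$ for large $T_1$.

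### The comparison problem

Let $\bar G=[G,B/\sqrt n]$, which has operator norm at most 3 w.h.p. Set $c_0=1/(48(4+3r^2))$, and let $K=K(r)$ be a large constant. Given a trajectory with a record at $T$, write $M=M_T$. Let $X$ be the matrix with the $2T+2$ columns
$$\sqrt{\frac{KM\Theta_t}{1+c_0q_t}}\begin{pmatrix}gx_t\\ \sqrt n\,u_t\end{pmatrix},\qquad\Theta_t\begin{pmatrix}v_t\\0\end{pmatrix},\qquad0\le t\le T.$$
Let $\mathcal K$ be the set of pairs $(X,\bar G'X)$ obtained from *all* matrices $\bar G'=[G',B'/\sqrt n]$ with $\|\bar G'\|_{\rm op}\le3$, and all their trajectories with a record at $T$. This set is deterministic and bounded. By Lemma 3.2, it suffices to exclude (2) for some $\eta>0$.

Suppose that a pair in $\mathcal K$ satisfies (2). The $i$-th column of $(X^\top X/n)^{1/2}$ has Euclidean norm $\|X_i\|$. Dividing the columns of $\Xi(X^\top X/n)^{1/2}$ by their weights therefore defines decompositions
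$$z_t=y_t+e_t,\qquad G'v_t=y_t'+e_t',$$
where $y_t=\Xi a_t$ and $y'_t=\Xi a_t'$, with $|a_t|^2=q_t$ and $|a'_t|=\|v_t\|$. W.h.p. $\|e_t\|\le C$ and $\|e'_t\|\le5\|v_t\|$.

Let $H_1$ be the first $n$ rows of $H$, and let $P$ project onto the range of $H_1$. The remaining $k$ rows have operator norm at most $(\sqrt\kappa+o(1))\sqrt n$. Define
$$A_t=\frac{\|e_t\|^2}{1+c_0q_t},\qquad A_t'=\frac{(g\|Px_t\|+\sqrt\kappa|u_t|)^2}{1+c_0q_t}.$$
For small $\eta$, squaring (2) gives
$$KM\sum_{t\le T}\Theta_t(A_t-A'_t)+\sum_{t\le T}\Theta_t^2\big(\|e'_t\|^2-\|Pv_t\|^2\big)\le1+o(1).\tag{8}$$

The next lemma describes one step of the dynamics. It is proved in Appendix A.3.

**Lemma 5.1.** *Let $f_t=x_{t+1}-\phi(y_t)$ and $\Delta_t=\mu_t\|e_t\|^2+\|P^\perp f_t\|^2$. For $t<T$, uniformly over $\mathcal K$,*
$$A'_{t+1}\le A_t-c\Delta_t+C\kappa\Big(\mu_t+\log\frac{\mu_{t+1}}{\mu_t}\Big)+o(1),\tag{9}$$
$$\frac\varepsilon2\|v_{t+1}\|^2+\|Pv_{t+1}\|^2\le(1-c\mu_t)\Big(\frac\varepsilon2\|v_t\|^2+\|e'_t\|^2\Big)+C\|v_t\|^2\frac{\Delta_t}{\mu_t}+o(1).\tag{10}$$
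*The constants do not depend on $\alpha$, $K$ or $T$.*

### Proof of the claim

Take $\alpha=c/2$, with $c$ from Lemma 5.1. We omit $o(1)$ terms.

Multiply (9) by $\Theta_{t+1}$ and sum over $t<T$. We use three bounds:
$$(\Theta_{t+1}-\Theta_t)A_t\le\alpha\Theta_{t+1}\Delta_t,\qquad\sum_{t<T}\Theta_{t+1}\mu_t\le C\Theta_T,\qquad\sum_{t<T}\Theta_{t+1}\log\frac{\mu_{t+1}}{\mu_t}\le\Theta_T\log\frac{\mu_T}\varepsilon.$$
The last holds because $\Theta_t$ increases and $\log(\mu_t/\varepsilon)\ge0$. Since $A_0'\le C$ and $1+\log s\le s$, we obtain
$$\sum_{t\le T}\Theta_t(A_t-A_t')\ge\frac c2\sum_{t<T}\Theta_t\Delta_t-C-\frac{C\kappa}\varepsilon\,\Theta_T\mu_T.\tag{11}$$

Next multiply (10) by $\Theta_{t+1}^2$ and sum. We have $\Theta_{t+1}^2(1-c\mu_t)\le\Theta_t^2$. Because $T$ is a record, $\Theta_t\|v_t\|^2/\mu_t\le M$, with equality at $t=T$. Therefore
$$\sum_{t\le T}\Theta_t^2\big(\|e'_t\|^2-\|Pv_t\|^2\big)\ge\frac\varepsilon2M\Theta_T\mu_T-2-CM\sum_{t<T}\Theta_t\Delta_t.\tag{12}$$

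Insert (11) and (12) into (8), and choose $K$ so that the terms $\Delta_t$ have a nonnegative coefficient. Since $M\ge M_0\ge1/(2+r^2)$, dividing by $M$ gives
$$\Theta_T\mu_T\Big(\frac\varepsilon2-\frac{C\kappa}\varepsilon\Big)\le C.$$
For small $c_*$ the bracket is at least $\varepsilon/4$, and so $e^{\alpha\varepsilon T}\le\Theta_T\le4C/\varepsilon^2$. This fails for all $T$ beyond some $T_0(g,r)$, which proves the claim and the theorem. ∎

## Appendix A. Proofs of the supporting lemmas

Symbols introduced in a subsection are local to it.

### A.1 Proof of Lemma 3.2

We interpolate between the two problems. The obstacle for $m>1$ is that the overlap $X^\top X'$ of two configurations need not be symmetric. We remove it with the Ghirlanda–Guerra identities [10], following Panchenko [18]. These identities are obtained at the maximizer of a penalized free energy, a device of Mourrat [17].

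Rescale so that all Gaussian entries have variance $1/n$ and $|X|,|Z|\le1$. Write $S=(X^\top X)^{1/2}$ and $A\cdot A'=\operatorname{tr}A^\top A'$, and let
$$\mathsf P=\inf_{\mathcal K}|\bar GX-Z|,\qquad\mathsf A=\inf_{\mathcal K}\big\{|\Xi S-Z|-|H^\top X|\big\}.$$
We prove that, uniformly over deterministic nonempty $\mathcal K$,
$$\mathbb E\mathsf P\ge\mathbb E\mathsf A-o(1).\tag{13}$$
This implies the lemma. Indeed $\mathsf A\ge-\|H\|_{\rm op}$, so the hypothesis gives $\mathbb E(\eta/L-\mathsf A)_+\to0$. Hence w.h.p. $\mathbb E[\mathsf P\mid\mathcal K]\ge\eta/2L$, while $\operatorname{Var}(\mathsf P\mid\mathcal K)\le1/n$ by the Gaussian Poincaré inequality.

**Discretization.** Fix $\delta\in(0,1)$. Write $X=OS$, where $O$ has orthonormal columns, and round $O,S,Z$ to $\delta$-nets. Both sides of (13) change by $O(\delta)$.

The number of values of $S$ does not depend on $n$, and the minimum of $|\bar GX-Z|$ for each value has variance at most $1/n$. So we may treat each value separately. We thus assume that $S$ is constant and $\log|\mathcal K|\le\delta\beta n$, for some $\beta=\beta(\delta,m)$.

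**Interpolation.** For $\sigma=(X,Z)$, let $Y$ be the block diagonal matrix with blocks $X$ and $X\otimes X$. Let $\Gamma$ be an independent Gaussian matrix of the same shape. Each entry of $\Gamma^\top Y$ is bounded by the norm of a Gaussian $N$-vector or the operator norm of a Gaussian $N\times N$ matrix. Hence $\mathbb E\max_\sigma|\Gamma^\top Y|\le C_m$.

For $t\in[0,1]$, an $m\times m$ matrix $\Sigma\succeq0$ and a pair of matrices $\theta=(\theta_1,\theta_2)$, define
$$A=\sqrt{1-t}\,\bar GX+\sqrt t\,\Xi S-Z,\qquad\Lambda=A/\sqrt{\delta^2+|A|^2},$$
$$\mathcal E(\sigma)=-\sqrt{\delta^2+|A|^2}+\Sigma^{1/2}\cdot H^\top X+\theta_1\cdot\Lambda^\top\Lambda+(\delta I+\theta_2)\cdot\Gamma^\top Y.$$
Let $f=(\beta n)^{-1}\log\sum_\sigma e^{\beta n\mathcal E(\sigma)}$ and $F(t,\Sigma,\theta)=\mathbb Ef$. We write $[\,\cdot\,]$ for the average over independent samples $\sigma_1,\sigma_2,\dots$ with weights proportional to $e^{\beta n\mathcal E}$.

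From now on, $(t,\Sigma,\theta)$ is a maximizer of
$$F(t,\Sigma,\theta)-n^{1/4}|\theta|^2+\delta t\qquad\text{subject to }\operatorname{tr}\Sigma\le t.\tag{14}$$
Since $|\nabla_\theta F|\le C_m+1$, it exists and has $|\theta|=O(n^{-1/4})$. We will show that $t=1$ for large $n$. Because $\Sigma^{1/2}\cdot H^\top X\le|H^\top X|$, this gives
$$-\mathbb E\mathsf P-O_m(\delta)\le F(0,0,0)\le F(1,\Sigma,\theta)+\delta\le-\mathbb E\mathsf A+O_m(\delta)+o(1),$$
and (13) follows by letting $\delta\to0$.

**Concentration.** Let $U$ be an entry of $\Lambda^\top\Lambda$ or $\Gamma^\top Y$. Shift the corresponding coordinate of $\theta$ by $s$, and write $f(s),F(s)$ for the resulting values. Maximality gives
$$F(s)-F(0)-sF'(0)\le n^{1/4}s^2.$$
In particular $\beta n\,\mathbb E[(U-[U])^2]=F''(0)\le2n^{1/4}$.

Moreover, $f$ is convex in $s$, $f'(0)=[U]$, and $\operatorname{Var}f(s)=O(1/n)$ for $|s|\le1$. Bounding $f'(0)$ by the difference quotients at $\pm s$ gives
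$$\mathbb E\big|[U]-\mathbb E[U]\big|\le n^{1/4}s+O\big(1/(s\sqrt n)\big).$$
With $s=n^{-3/8}$ we conclude that
$$\mathbb E\big[|U-\mathbb E[U]|\big]=o(1).\tag{15}$$

**Symmetry of overlaps.** Let $\psi(\sigma_1,\sigma_2)$ be bounded and deterministic. Gaussian integration by parts gives
$$\mathbb E[\psi\,\Gamma^\top Y_1]=\beta(\delta I+\theta_2)\,\mathbb E[\psi\,(Y_1+Y_2-2Y_3)^\top Y_1].$$
Compare this with the case $\psi=1$, using (15). The matrix $Y_1^\top Y_1$ is constant, and $\delta I+\theta_2$ has a bounded inverse. So for every fixed linear or quadratic form $K_{ij}$ in the entries of $X_i^\top X_j$,
$$\mathbb E[\psi\,(K_{21}-2K_{31})]+\mathbb E[\psi]\,\mathbb E[K_{21}]=o(1).\tag{16}$$

Let $\omega_{ij}$ be a fixed entry of $X_i^\top X_j-X_j^\top X_i$. Let $u(\sigma_1)$ be the average of $\omega_{21}$ over $\sigma_2$, and put $u_i=u(\sigma_i)$. By antisymmetry $[u_1]=0$. Taking $K=\omega$ and $\psi=\omega_{21}$ in (16) gives
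$$\mathbb E[(\omega_{21}-u_1+u_2)^2]=\mathbb E[\omega_{21}^2-2\omega_{21}\omega_{31}]=o(1).$$
Taking $K=\omega^2$ and $\psi=\omega_{21}^2$ gives
$$(\mathbb E[\omega_{21}^2])^2=\mathbb E[2\omega_{21}^2\omega_{31}^2-\omega_{21}^4]+o(1).$$
All these variables are bounded, so on the right we may replace $\omega_{j1}$ by $u_1-u_j$. Both terms then have Gibbs average $2[u_1^4]+6[u_1^2]^2$, and they cancel. Thus $\mathbb E[\omega_{21}^2]=o(1)$.

**The endpoint.** Suppose $t<1$. Let $\bar R=\mathbb E[\Lambda^\top\Lambda]$, which is positive semidefinite with trace at most one. The point $(t+s,\Sigma+s\bar R,\theta)$ is feasible in (14) for small $s>0$.

Put $D=S^2-X_1^\top X_2$, which vanishes when $\sigma_1=\sigma_2$. By the Gaussian interpolation formula, the right derivative of $F$ along this path is
$$\frac\beta2\,\mathbb E\big[(\bar R-\tilde\Lambda_1^\top\tilde\Lambda_2)\cdot D\big],\qquad\tilde\Lambda=-\nabla_A\mathcal E=\Lambda+O(|\theta|/\delta).$$
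The antisymmetric part of $D$ contributes $o(1)$ by the previous step. The symmetric part is $D_s=\frac12(X_1-X_2)^\top(X_1-X_2)\succeq0$, so
$$\Lambda_1^\top\Lambda_2\cdot D_s\le\tfrac12(\Lambda_1^\top\Lambda_1+\Lambda_2^\top\Lambda_2)\cdot D_s.$$
By (15), the derivative of $F$ is at least $-o(1)$. The derivative of (14) is then at least $\delta-o(1)>0$, which contradicts maximality. ∎

### A.2 Proof of Lemma 3.3

**Two trace formulas.** For $\lambda>1$ and $s>0$, let $A=\lambda I-G$, and let $m=m(\lambda,s)$ be the positive root of
$$s^2m(1+m)^2+(\lambda^2-1)m=1.\tag{17}$$
Note that $m\le s^{-2/3}$. Put $a=sm$, $\beta=\lambda m/(1+m)$ and $\rho=a^2+\beta^2=m/(1+m)$. For two such parameter pairs, we claim that in probability
$$\tau\big((A^\top A+s^2)^{-1}\big)\to m,\qquad\tau\big((A_1^\top A_1+s_1^2)^{-1}(A_2A_2^\top+s_2^2)^{-1}\big)\to\frac{m_1m_2(1-\rho_1\rho_2)}{(1-\beta_1\beta_2)^2-a_1^2a_2^2}.\tag{18}$$
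These are global versions of known resolvent laws [7], and we include the derivation. Let
$$\mathbf K=\begin{pmatrix}s&-A\\A^\top&s\end{pmatrix}^{-1}.$$
Its norm is at most $1/s$, and its diagonal blocks are $s(AA^\top+s^2)^{-1}$ and $s(A^\top A+s^2)^{-1}$.

Let $K$ and $X$ be the $2\times2$ matrices of expected normalized block traces of $\mathbf K$ and $\mathbf K_1E_{21}\mathbf K_2$. Here $E_{21}$ has the identity in its lower left block and zeros elsewhere. These traces concentrate by the Poincaré inequality.

Write $\mathcal S(X)=\operatorname{diag}(X_{22},X_{11})$. Multiply the two random matrices on the left by $\mathbf K^{-1}$ and $\mathbf K_1^{-1}$ respectively, and integrate by parts in $G$. Up to $o(1)$ this gives
$$\Big(\begin{pmatrix}s&-\lambda\\\lambda&s\end{pmatrix}+\mathcal S(K)\Big)K=I,\qquad X=K_1\big(E_{21}-\mathcal S(X)\big)K_2.$$
The matrix $K$ has the form $\begin{pmatrix}a&\beta\\-\beta&a\end{pmatrix}$ with $a>0$, and the first equation identifies the limits of $a,\beta$ through (17). The second equation reads
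$$(1-\beta_1\beta_2)X_{11}+a_1a_2X_{22}=\beta_1a_2,\qquad a_1a_2X_{11}+(1-\beta_1\beta_2)X_{22}=a_1\beta_2,$$
$$X_{21}=a_1a_2+\beta_1a_2X_{22}+a_1\beta_2X_{11}.$$
This system is nonsingular, since $a_1a_2+\beta_1\beta_2\le\sqrt{\rho_1\rho_2}<1$. Solving for $X_{21}/(s_1s_2)$ proves (18).

**Unrestricted inputs.** Now let $\lambda_1,\lambda_2$ be as in (3). We fix a large numerical constant $\nu$, and then take $\varepsilon$ small. Define $s,t_{10},t_{20}$ by
$$m(\lambda_1,s)=\frac1{\nu\varepsilon},\qquad m(\lambda_2,t_p)=\frac1{p\varepsilon}\quad(p=10,20).$$
If $m(\lambda_j,\cdot)=1/(p\varepsilon)$ with $p>4j$ fixed, then up to $O_p(\varepsilon^2)$,
$$1-\rho=p\varepsilon,\qquad1-\beta=(p-2j)\varepsilon,\qquad a^2=(p-4j)\varepsilon.$$

Let $E=s^2(A_1^\top A_1+s^2)^{-1}$, $J=R_2^\top R_2$, $J_p=(A_2A_2^\top+t_p^2)^{-1}$ and $F=t_{20}^2J_{20}$. By (18),
$$\tau(EJ_p)\to\frac{\nu(\nu-4)(\nu+p)}{p\,\big((\nu+p-6)^2-(\nu-4)(p-8)\big)}+O_\nu(\varepsilon)=\frac\nu p+O(1)+O_\nu(\varepsilon),$$
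and $\tau(F)\to240\varepsilon^2+O(\varepsilon^3)$.

Put $T=J^{1/2}EJ^{1/2}$ and $\omega^2=\tau(FT)$. Since $J^{1/2}FJ^{1/2}=J-J_{20}\succeq J_{10}-J_{20}$, w.h.p.
$$\omega^2\ge\nu/30,\qquad\tau(F)\le300\varepsilon^2.$$
The matrix $\Phi=EJ^{1/2}F^{1/2}$ therefore satisfies
$$\|\Phi\|^2+\frac{\|A_1\Phi\|^2}{s^2}=\omega^2,\qquad\|R_2\Phi\|^2=\tau(FT^2)\ge\frac{\omega^4}{\tau(F)}\ge\frac{\nu\,\omega^2}{10^4\varepsilon^2}.\tag{19}$$

**Inputs in the range of $B$.** Let $\mathcal N$ be spanned by the left singular vectors of $A_1$ and $A_2$ with singular value at most $s$. By (18) and $m\le s^{-2/3}$, w.h.p.
$$\dim\mathcal N\le5s^{4/3}n,\qquad|R_jP_{\mathcal N}^\perp|^2\le3s^{-2/3}n,\qquad\|R_jP^\perp_{\mathcal N}\|_{\rm op}\le1/s.$$
Also $s^{4/3}\le\nu^2\varepsilon^2$. With $C_0=20\nu^2$ we thus have $k\ge20s^{4/3}n$.

Since $B$ is independent of $G$, (F1) shows that w.h.p. the map $P_{\mathcal N}B:\mathbb R^k\to\mathcal N$ is onto with singular values at least $\sqrt k/3$, and that $\|R_jP_{\mathcal N}^\perp B\|_{\rm op}\le3\sqrt k/s$. The matrix $\Pi=B(P_{\mathcal N}B)^+$ has range in $\mathcal V$ and satisfies $P_{\mathcal N}(\Pi-I)=0$. Hence
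$$\|R_j(\Pi-I)\|_{\rm op}\le10/s.$$

Take $Y=\Pi A_1\Phi$, whose operator norm is bounded by (F1) and (F3). We have $R_2A_1=I-(\lambda_2-\lambda_1)R_2$ and $\lambda_2-\lambda_1\ge\varepsilon$. So (19) gives
$$\|R_1Y\|\le11\omega,\qquad\|R_2Y\|\ge(\sqrt\nu/100-11)\,\omega.$$
A sufficiently large $\nu$ proves the lemma. ∎

### A.3 Proof of Lemma 5.1

We drop the index $t$, mark time $t+1$ by a superscript $+$, and omit $o(1)$ terms. Below, $h$ ranges over vectors in the range of $H_1$ with $\|h\|=1$. By (F2), averages of functions of $y,y',h$ may be computed as for jointly Gaussian variables, with $h$ independent of $(y,y')$. In particular, $P\phi(y)$ and $P(\phi'(y)y')$ are $o(1)$.

We use three elementary bounds.

- **(a)** $|f_i|\le(1-\phi(y_i)^2/12)\,|e_i|$. Indeed, at least a third of any interval with endpoint $y_i$ lies outside $(-|y_i|/2,|y_i|/2)$, and there $\phi'\le1-\phi(y_i)^2/4$.
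- **(b)** $\|\phi(y)\|^2\ge q/(1+3q)\ge48c_0q$. This follows from $\phi(s)^2\ge s^2/(1+s^2)$ and the Cauchy–Schwarz inequality.
- **(c)** $\langle\phi(y)^2,\min(\chi^2,1)\rangle\ge2c_1q$ for all $\chi$ in the range of $[\Xi,H_1]$ with $\|\chi\|=1$, where $c_1=c_1(r)>0$. Indeed, the Gaussian limits satisfy both $|y|\ge\sqrt q/4$ and $|\chi|\ge1/4$ with probability at least $1/2$.

**Proof of (9).** By (a) and (b),
$$\|Pf\|^2=\sup_h\langle h,f\rangle^2\le(1-4c_0q)\|e\|^2.$$
Also $\|Pf\|^2\le\|e\|^2-\|P^\perp f\|^2$. Average these two bounds, and use $g\ge1/3$ and $Px^+=Pf$. This gives
$$g\|Px^+\|^2\le A-c_0\mu\|e\|^2-\tfrac16\|P^\perp f\|^2.\tag{20}$$

Since $g+\varepsilon=1$, the Cauchy–Schwarz inequality gives
$$A'^{+}\le g\|Px^+\|^2+\frac{\kappa|u^+|^2}{\varepsilon+c_0q^+}\le g\|Px^+\|^2+\frac\kappa{c_0}\log\frac{\mu^+}{\varepsilon+g^2\|x^+\|^2}.\tag{21}$$
We have $\|x^+\|\ge\|\phi(y)\|-\|P^\perp f\|$, and $s\mapsto\log(\varepsilon+g^2s^2)$ is $\varepsilon^{-1/2}$-Lipschitz. So by (b),
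$$\log(\varepsilon+g^2\|x^+\|^2)\ge\log\mu-6\mu-\varepsilon^{-1/2}\|P^\perp f\|.$$
Finally, $c_0^{-1}\kappa\varepsilon^{-1/2}\|P^\perp f\|\le\frac1{12}\|P^\perp f\|^2+C\kappa^2/\varepsilon$, and $\kappa^2/\varepsilon\le\kappa\mu$. Together with (20) and (21), this proves (9).

**Proof of (10).** Let $N=\|v\|$ and $D=1-(x^+)^2$, so that $v^+=gD(y'+e')$. Put
$$p=P(Dy'),\qquad w=De'+p,\qquad\|w\|_*^2=\tfrac12\|w\|^2+\tfrac12\|Pw\|^2.$$
Then $v^+/g=P^\perp(Dy')+w$. Apply $\|a+a'\|^2\le(1+\varepsilon)\|a\|^2+(1+1/\varepsilon)\|a'\|^2$ to the two parts of $P^\perp v^+/g$. Since $g^2(1+\varepsilon)\le g$, we get
$$\frac\varepsilon2\|v^+\|^2+\|Pv^+\|^2\le g\Big(\frac\varepsilon2\|Dy'\|^2+\|w\|_*^2\Big).\tag{22}$$

Entrywise, $D^2\le1-(x^+)^2$ and $(x^+)^2\ge\phi(y)^2/2-f^2$. Hence (c) gives $\|D\chi\|^2\le1-c_1q+\|e\|^2$. Apply this to $\chi\propto y'$ and to $\chi=h$, and recall that $\|e'\|\le5N$. We obtain
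$$\frac\varepsilon2\|Dy'\|^2+\|De'\|_*^2\le\Big(1-\frac{c_1q}2\Big)\Big(\frac\varepsilon2N^2+\|e'\|^2\Big)+CN^2\|e\|^2.\tag{23}$$

It remains to bound $p$. Write $D=\phi'(y)-2\phi(y)f-f\,Pf-f\,P^\perp f$. The entries of $f$ are at most 2 in absolute value, so
$$|\langle h,Dy'\rangle|\le2\|hy'y\|\,\|f\|+\|hy'\,Pf\|\,\|f\|+2\|hy'\|\,\|P^\perp f\|.$$
Gaussian moment bounds then give $\|p\|\le CN(\sqrt\Delta+\|e\|^2)$. Recall that $\|e\|^2\le\Delta/\mu$, and that $\mu$ and $\|e\|$ are bounded. For any $c'>0$ it follows that
$$\|w\|_*^2-\|De'\|_*^2\le2\|e'\|\|p\|+\|p\|^2\le c'\mu\|e'\|^2+C(c',r)N^2\Delta/\mu.$$
For small $c'$ we have $g(1-c_1q/2+c'\mu)\le1-c\mu$. Substituting the last display and (23) into (22) proves (10). ∎
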